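# Spot-Check Shielding for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield usually observes only a safety abstraction of the environment, while the learning agent sees the full state. The known optimality guarantee for such shields requires the abstract history to determine the concrete one, which fails as soon as the abstraction hides randomness. We ask how often a shield must inspect the concrete state to remain optimal. We first characterize the policies that can be admitted without inspections. We then construct a shield for robust Markov decision processes (RMDPs) that lets the agent report the state and checks the reports at random. It meets the safety threshold whatever the agent reports, admits every safe policy up to total variation $\epsilon$, and makes $O(\sqrt T)$ inspections in $T$ steps in expectation. We prove a matching lower bound for all shields. With the other model parameters fixed, the optimal number of inspections is of order $\min\{T,\sqrt{T\ln(1/\epsilon)}\}$ for MDPs and $\min\{T,\sqrt T/\epsilon\}$ for RMDPs. If the hidden dynamics lie strictly inside the uncertainty sets, finitely many inspections suffice for an infinite run.

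## 1 Introduction

A *shield* restricts a reinforcement learning agent so that a safety specification holds during training and deployment [1]. Probabilistic shields allow violations up to a threshold probability. In the construction of Hamel-De le Court, Belardinelli and Goodall [2], the agent holds a *violation budget* and divides it among the possible next states. Hamel-De le Court, Badings, Abate, Belardinelli and Fabiano [3] extend this construction to RMDPs and run it on a *safety abstraction*, which discards the variables that do not affect safety.

Their shield is always sound, but their optimality theorem assumes *conditional determinism*: each abstract history comes from at most one concrete history. This excludes random variables that affect only the reward, such as the buffer in their own media-streaming benchmark. An optimal agent takes risks when such variables make it worthwhile. A shield that cannot see them cannot tell whether the agent's claim of a good opportunity is true. Reading the full state at every step would solve the problem, but then every input of the agent has to be measured by a trusted component. *How often does the shield have to look?*

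**Contributions: shielding with few inspections.** We answer this question up to an absolute constant factor.

1. Without inspections, a policy can be admitted exactly when it stays safe against an adversary who controls the hidden outcomes (Theorem 1). For MDPs and nontrivial thresholds, conditional determinism is therefore necessary wherever the agent can still influence safety (Corollary 1).
2. We construct a sound shield that admits every safe policy up to error $\epsilon$ (Theorem 2). For every agent, its expected number of inspections in $T$ steps is
$$O\Big(\min\Big\{T,\ \sqrt{T/\nu}\,\Big(\sqrt{\ln(1/\epsilon)}+\frac{\Delta}{\epsilon\kappa}\Big)\Big\}\Big)$$
for $\epsilon\le1/2$ (Theorem 3). Here $\nu$ is the least probability of a hidden outcome, $\kappa$ is the safety margin, and $\Delta$ is the gap between the worst-case and best-case safety values. The bound does not depend on the number of states. For dynamics inside the uncertainty sets, we also remove the dependence on $T$ (Theorem 4).
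3. No shield does better in any of the five parameters, even for a single known reward function (Theorem 5). Model uncertainty thus worsens the dependence on $\epsilon$ from $\sqrt{\ln(1/\epsilon)}$ to $1/\epsilon$.

**Related work.** The closest work is [3]. We take from it the budget constraint, the supermartingale proof of soundness, and the use of a safe policy to create slack. Its authors explain informally why conditional determinism matters. Heck et al. [4] prove that shields without declared budgets cannot be both safe and maximally permissive, even under full observation. Shields for partially observable models [5, 6] address an agent that is itself uncertain about the state. Our agent knows more than the shield and may misuse that knowledge.

Checking reports at a cost goes back to Townsend [7]. Choosing the audit probability to balance the gain from a lie against the penalty is a standard idea in this literature [8, 9], and we use it. Dai, Blanchard and Jaillet [10] allocate resources repeatedly with $O(\log T)$ audits and exclude agents caught lying. Their private values are independent across rounds, and their guarantees hold in equilibrium. Here the hidden state persists, the agent can steer it, and safety must hold for every behavior.

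The rate $\sqrt T$ has the same origin as the maximal variation of a bounded martingale [11] and the number of interventions needed to bias a sequence of coin flips [12]. We know of no earlier bounds on the number of inspections that a probabilistic shield needs.

**Overview.** Sect. 2 fixes notation, Sect. 3 presents the shield and its guarantees, and Sect. 4 gives the lower bound. The main text explains the results, and the appendices contain all proofs.

## 2 Preliminaries

An *RMDP* $\mathcal M$ has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and a nonempty set $\mathcal P(s,a)$ of distributions on $S$ for every pair $(s,a)$. It is an MDP if these sets are singletons. A *policy* $\pi$ maps each history $h=s_0a_0\cdots s_t$ to a distribution on $A$. An *adversary* $\theta$ maps each history $h$ and action $a$ to an element of $\mathcal P(\mathrm{last}(h),a)$.

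**Safety.** We are given a threshold $p$ and a set $B\subseteq S$ of bad states that cannot be left. Safety LTL formulas reduce to this case by a product with a bad-prefix automaton, as in [3]. A policy is *safe* if it reaches $B$ with probability at most $p$ under every adversary.

**Safety abstractions.** A map $\alpha\colon S\to\Xi$ is a *safety abstraction* if membership in $B$ and the sets $\{\mu\circ\alpha^{-1}:\mu\in\mathcal P(s,a)\}$ depend on $s$ only through $\alpha(s)$. A *successor* of $(s,a)$ is a state with positive probability under some $\mu\in\mathcal P(s,a)$. The *cell* $C(s,a,\xi)$ is the set of successors with abstraction $\xi$. A successor is *ambiguous* if its cell contains another state. Conditional determinism says that no reachable state has an ambiguous successor.

**Safety values.** Robust value iteration [13], started from the indicator of $B$, increases to solutions of
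$$\beta(s)=\min_a\sup_{\mu\in\mathcal P(s,a)}\mathbb E_\mu[\beta],\qquad \underline\beta(s)=\min_a\inf_{\mu\in\mathcal P(s,a)}\mathbb E_\mu[\underline\beta].\tag{1}$$
We have $0\le\underline\beta\le\beta\le1$, and both functions equal $1$ on $B$. Like their iterates, both depend only on $\alpha(s)$. We fix a *fallback action* $b(\alpha(s))$ attaining the first minimum. The *margin* and the *gap* are
$$\kappa=p-\beta(s_0),\qquad\Delta=\|\beta-\underline\beta\|_\infty .$$
We assume $\kappa>0$. For MDPs, $\Delta=0$.

Let $V_\pi(h)$ be the worst-case probability of reaching $B$ when $\pi$ continues from $h$. The adversary chooses separately after each history, so
$$V_\pi(h)=\sum_a\pi(a\mid h)\sup_{\mu\in\mathcal P(\mathrm{last}(h),a)}\mathbb E_{s'\sim\mu}[V_\pi(has')].\tag{2}$$
Induction over the iterates gives $V_\pi(h)\ge\beta(\mathrm{last}(h))$.

## 3 Inspecting Shields for Robust MDPs

We define shields with inspections in Sect. 3.1, construct one in Sect. 3.2, and state its guarantees in Sect. 3.3.

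### 3.1 Shields with and without Inspections

**Definition 1 (Inspecting shield).** An *inspecting shield* interacts with an *agent* as follows in each round $t=0,1,\dots$

1. The agent sees the history up to $s_t$ and sends a message.
2. The shield sees $\alpha(s_t)$ and the message. It may *inspect*, in which case it learns $s_t$.
3. The shield chooses the action $a_t$ and may send a reply.

Both parties may use randomization and unbounded memory, given by measurable kernels on standard Borel spaces. Both know $\mathcal M$. We write $N_T$ for the number of rounds $t<T$ with an inspection. A shield that never inspects is *blind*.

**Definition 2 (Soundness and completeness).** A shield is *sound* if $B$ is reached with probability at most $p$ for every agent and adversary. It *admits* $\pi$ *within* $\epsilon$ if some agent produces, under every adversary, a law on state-action paths within total variation $\epsilon$ of that of $\pi$. It is *$\epsilon$-complete* if it admits every safe policy within $\epsilon$.

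An $\epsilon$-complete shield loses at most $\epsilon$ in every return with values in $[0,1]$, discounted or not, under every adversary.

The *budget shield* of [3], built from $\beta$, is blind. It stores a budget $y$, initially $p$. The agent sends a distribution over pairs $(a,v)$, where $v\colon\Xi\to[0,1]$ and $v\ge\beta$, subject to
$$\mathbb E_{(a,v)}\Big[\sup_{\mu\in\mathcal P(s_t,a)}\mathbb E_\mu[v\circ\alpha]\Big]\le y .$$
The shield samples a pair, plays $a$, and sets $y=v(\alpha(s_{t+1}))$. An invalid message is replaced by $(b(\alpha(s_t)),\beta)$. This shield is sound [3, Theorem 1].

**Example 1.** A fair coin leads to one of two states with the same abstraction. In both, a risky action leads to $B$ and a cautious action to a safe sink. The return is $1$ for being risky in the first state or cautious in the second, and $0$ otherwise. For $p=1/2$, a safe policy earns $1$. Under a blind shield, the agent can always behave as if it were in the first state. Soundness therefore limits the risky action there to probability $1/2$, and the return is at most $3/4$.

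This is the only obstruction. Let $\mathcal M^\sharp$ be the RMDP in which $\mathcal P^\sharp(s,a)$ contains all distributions on the successors of $(s,a)$ that give the cells the same masses as some $\mu\in\mathcal P(s,a)$.

**Theorem 1 (Blind shields).** *For every policy $\pi$, the following are equivalent:*

1. *some sound blind shield admits $\pi$ exactly;*
2. *$\pi$ is safe in $\mathcal M^\sharp$;*
3. *the budget shield admits $\pi$ exactly.*

**Corollary 1 (Necessity of conditional determinism).** *Let $\mathcal M$ be an MDP, let $\overline\beta(s)$ be the maximal probability of reaching $B$ from $s$, and let $\beta(s_0)<p<\overline\beta(s_0)$. A sound and $0$-complete blind shield exists if and only if $\beta(s')=\overline\beta(s')$ for every ambiguous successor $s'$ of a reachable state.*

### 3.2 A Shield with Spot Checks

Our shield lets the agent report the state and assign budgets to concrete successors. It uses two operations. To *fall back* is to play $b$ from the current round on and never inspect again. To *check* a report is to inspect, and to fall back if the report is false.

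Falling back lowers the remaining violation probability to at most $\beta$, so the agent loses its budget above $\beta$. We require a *deposit* $\sigma$ so that it always has something to lose.

**Definition 3 (Spot-check shield).** Let $\epsilon\in(0,1)$ and $\sigma=\epsilon\kappa/(1-\epsilon)$. With probability $\epsilon$, the shield $\mathfrak S_\epsilon$ falls back before round $0$. Otherwise it sets $C_0=\{s_0\}$, $v_{-1}(s_0)=p+\sigma$ and $d_{-1}=0$. Until it falls back, round $t$ runs as follows.

1. The agent sends a report $r_t\in C_t$, a distribution $\rho$ on $A$, and for each action $a$ a function $v^a$ on the successors of $(r_t,a)$. The shield falls back unless $\beta+\sigma\le v^a\le1+\sigma$ for all $a$ and
$$\sum_a\rho(a)\,y^a\le v_{t-1}(r_t),\qquad\text{where } y^a=\sup_{\mu\in\mathcal P(r_t,a)}\mathbb E_\mu[v^a].\tag{3}$$
2. The shield checks $r_t$ with probability $d_{t-1}$.
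3. It draws $a\sim\rho$ and sets $v_t=v^a$ and $y_t=y^a$. Let $w_t$ be the largest difference between two values of $v_t$ in one cell. Let $z_t$ be the minimum of $y_t-\beta(r_t)$ and of $v_t(s')-\beta(s')$ over the ambiguous successors $s'$ of $(r_t,a)$. Set
$$d_t=\frac{w_t}{w_t+z_t}.$$
4. It checks $r_t$ with probability $d_t$.
5. It plays $a$ and sets $C_{t+1}=C(r_t,a,\alpha(s_{t+1}))$.

The shield is well defined. Equation (1) gives $z_t\ge\sigma$, and $C_{t+1}$ is nonempty because $\alpha(r_t)=\alpha(s_t)$. A valid message always exists, namely the fallback action with budgets $\beta+\sigma$.

Here $w_t$ bounds the gain from a lie and $z_t$ bounds from below the loss on detection. The two checks address different lies. Step 2 prevents the agent from claiming a successor with a larger budget. Step 4 prevents it from having the next transition evaluated at the wrong state, which can be profitable even when the lie brings no immediate gain.

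The only offline computation is that of $\beta$ on the abstraction. Unlike the budget shield, $\mathfrak S_\epsilon$ also uses the concrete one-step uncertainty sets at the reported state. Some such knowledge is needed to improve on blind shields: if nothing is known about the probabilities within cells, then $\mathcal M=\mathcal M^\sharp$.

### 3.3 Sound and Complete Shields with Few Inspections

**Theorem 2 (Soundness and completeness).** *For every RMDP and safety abstraction, $\mathfrak S_\epsilon$ is sound and $\epsilon$-complete.*

Both guarantees concern the infinite horizon. The shield may reveal each coin once it has been tossed. Under conditional determinism, $w_t=0$ throughout and the shield never inspects.

To count inspections in general, define
$$\Lambda=\ln\frac1\epsilon+\frac12\Big(2+\frac{\Delta}{\epsilon\kappa}\Big)^2.$$

**Theorem 3 (Number of inspections).** *Suppose $\mu(s')\ge\nu>0$ whenever $\mu\in\mathcal P(s,a)$ and $s'$ is an ambiguous successor of $(s,a)$. Then, for every agent, every adversary and every $T$, the shield $\mathfrak S_\epsilon$ satisfies*
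$$\mathbb E[N_T]\le2+6\sqrt{T\Lambda/\nu}.$$

A large $d_t$ means that the agent stakes a large part of its spare budget on a hidden outcome. This lowers a concave potential by order $\nu d_t^2$ in expectation. The potential starts at no more than $\Lambda$, so the squares $d_t^2$ have a bounded sum. The shield need not know $T$, $\nu$ or $\Delta$.

Uncertainty about the hidden outcomes gives a stronger bound. Call an adversary *$\eta$-interior* if every distribution it chooses stays in $\mathcal P(s,a)$ when mass $\eta>0$ is moved from any state of a cell to any other state of that cell.

**Theorem 4 (Inspections over an infinite run).** *For every agent and every $\eta$-interior adversary, the shield $\mathfrak S_\epsilon$ satisfies*
$$\mathbb E[N_\infty]\le2+36\Lambda/\eta.$$

The reason is that (3) charges the worst-case price for each stake. Against an interior adversary, the agent overpays in proportion to $w_t$.

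**Remark 1 (Learned RMDPs).** Suppose the adversary is a fixed true MDP contained in $\mathcal M$, for which $\alpha$ is also a safety abstraction. The proofs then work with its minimal violation probability in place of $\underline\beta$. The gap becomes the error $\|\widehat\beta^\infty-\beta^\infty\|_\infty$ that appears in [3, Theorem 4]. Once this error is at most $\epsilon\kappa$, we have $\Lambda\le\ln(1/\epsilon)+9/2$.

## 4 A Lower Bound for All Inspecting Shields

One might expect a few inspections to suffice. The state is Markov, so the shield could look only just before a risky action. The next theorem rules out this and every other improvement.

**Theorem 5 (Lower bound).** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $T\ge16$, $\epsilon\in(0,\epsilon_0]$, $\nu,\kappa\in(0,1/4]$ and $\Delta\in[0,1]$. There exist a two-action RMDP with interval uncertainty sets, a safety abstraction, a threshold, a state-action reward with total return in $\{0,1\}$, and an adversary $\theta$ such that:*

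1. *the margin is at least $\kappa$, the gap is at most $\Delta$, and the hypothesis of Theorem 3 holds with $\nu$;*
2. *some safe policy has return $1$ under every adversary;*
3. *for every sound inspecting shield, every agent with expected return at least $1-\epsilon$ under $\theta$ has, under $\theta$,*
$$\mathbb E[N_T]\ge c\,\min\big\{T,\sqrt{T\Lambda/\nu}\big\}.$$

*For $\Delta=0$, the model is an MDP.*

Since $N_T\le T$, Theorems 3 and 5 match. Taking $\epsilon$ small shows that exact optimality can require inspecting a constant fraction of all rounds.

In the hard instances, a hidden random walk determines how much risk is justified. By misreporting one hidden bit, the agent can push the walk upward. A later inspection reveals the position but not whether it was reached by chance. In an MDP, the shield can still cancel the risk that a detected liar has not yet taken. In our RMDP, the adversary can make that risk occur as soon as the shield intervenes, which accounts for the factor $1/\epsilon$.

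## 5 Conclusion

We determined, up to constants, how often a probabilistic shield must observe the state behind its safety abstraction. Blind shields admit exactly the policies that are safe against adversarial hidden outcomes. Random checks at a vanishing frequency recover all safe policies up to any fixed error, without weakening the safety guarantee. The results are theoretical and we have not optimized the constants. It remains open whether Theorem 4 is tight and how the bounds change when inspections are noisy.

## A Blind Shields

**Proof of Theorem 1.** Statement 3 implies statement 1 because the budget shield is sound.

*2 implies 3.* Let $V^\sharp_\pi\ge V_\pi$ be the worst-case violation probability in $\mathcal M^\sharp$. At a history $h$ ending in $s$, the agent proposes $(a,v^a)$ with probability $\pi(a\mid h)$, where
$$v^a(\xi)=\max_{s'\in C(s,a,\xi)}V^\sharp_\pi(has'),$$
and $v^a(\xi)=1$ if the cell is empty. Then $v^a\ge\beta$. In $\mathcal M^\sharp$, the mass of each cell can be placed on a maximizing state, so (2) gives
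$$\sum_a\pi(a\mid h)\sup_{\mu\in\mathcal P(s,a)}\mathbb E_\mu[v^a\circ\alpha]=V^\sharp_\pi(h).$$
The message is thus valid whenever $y\ge V^\sharp_\pi(h)$. This inequality holds initially and is preserved by the update. Hence the shield plays $\pi$.

*1 implies 2.* Fix the shield and the agent. Under any adversary $\theta$, the probability of a history $h$ factors as $g(h)\prod_i\theta(h_i,a_i)(s_{i+1})$. Here $h_i$ is the prefix ending in $s_i$, and $g$ depends only on the shield and the agent. If every step of $h$ leads to a successor, some adversary of $\mathcal M$ makes the product positive. Exact admission then gives $g(h)=\prod_i\pi(a_i\mid h_i)$. So the shield and the agent reproduce $\pi$ in $\mathcal M^\sharp$ as well.

Fix a horizon $T$ and an adversary $\theta^\sharp$ of $\mathcal M^\sharp$. The probability that $\pi$ reaches $B$ within $T$ steps is affine in each distribution $\theta^\sharp(h,a)$. Changing these one at a time, without lowering that probability, we may assume that each puts the mass of every nonempty cell on one designated state.

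Now define a simulated history in $\mathcal M$. Start with $\tilde h_0=s_0$, and extend $\tilde h_t$ by $a_t$ and the state that $\theta^\sharp(\tilde h_t,a_t)$ designates for $\alpha(s_{t+1})$. The simulated history is a function of the real one and has the same abstraction. An adversary of $\mathcal M$ can therefore choose a distribution in $\mathcal P(s_t,a_t)$ with the same image under $\alpha$ as $\theta^\sharp(\tilde h_t,a_t)$.

Let a new agent run the given one on $\tilde h_t$. As the shield is blind, $\tilde h_T$ has the law of $\pi$ under $\theta^\sharp$. It visits $B$ exactly when the real history does, which has probability at most $p$ by soundness. Since $T$ and $\theta^\sharp$ were arbitrary, $\pi$ is safe in $\mathcal M^\sharp$. ∎

**Proof of Corollary 1.** Suppose the condition holds. Since $\beta\le V_\pi\le\overline\beta$, the value $V_\pi(has')$ is constant on every cell that can be encountered. The agent above, with $V_\pi$ in place of $V_\pi^\sharp$, then makes the budget shield play any safe $\pi$.

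Conversely, let $h$ be a feasible history, and let $s_1\ne s_2$ share a cell of $(\mathrm{last}(h),a)$, with $\beta(s_1)<\overline\beta(s_1)$. Both $\beta$ and $\overline\beta$ depend only on the abstraction. Take memoryless policies $\pi^-$ and $\pi^+$ that attain $\beta$ and $\overline\beta$ from every state. Let $\pi^0$ take the actions of $ha$, and then follow $\pi^-$ after $has_1$ and $\pi^+$ after $has_2$.

As $\beta(s_0)<p<\overline\beta(s_0)$, some initial mixture $\pi$ of these three policies gives $\pi^0$ positive weight and has violation probability exactly $p$. The posterior weights of the mixture are the same after $has_1$ and $has_2$. Hence $V_\pi(has_1)<V_\pi(has_2)$. Moving the mass of $s_1$ to $s_2$ at $ha$ raises the violation probability above $p$. So $\pi$ is safe in $\mathcal M$ but not in $\mathcal M^\sharp$, and Theorem 1 applies. ∎

## B Guarantees of the Spot-Check Shield

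Fix an agent and an adversary. Conditional expectations are taken with respect to everything that has happened so far. We set $d_t=0$ if step 3 is not reached in round $t$.

### B.1 Soundness and Completeness

We define a process $W$ at three moments of each round. After the shield has fallen back, $W=\beta(s_t)$. Before that:

- At the start of round $t$, its value is $W_t=v_{t-1}(s_t)$ if $t=0$ or $r_{t-1}=s_{t-1}$, and $W_t=\max_{C_t}v_{t-1}$ otherwise.
- After step 2, its value is $v_{t-1}(r_t)$.
- After step 3, its value is $y_t$.

At all these moments, $W\ge\beta(s_t)$.

**Lemma B.1.** *The process $W$ is a supermartingale.*

*Proof.* The definition of $d_t$ gives
$$(1-d_t)(m+w_t)\le m\qquad\text{for all }m\ge z_t.\tag{4}$$

*Steps 1 and 2.* An invalid message lowers $W$ to $\beta(s_t)$. If $r_t=s_t$ or $|C_t|=1$, then $v_{t-1}(r_t)\le W_t$. Otherwise, let $m=\min_{C_t}v_{t-1}-\beta(s_t)$. The states of $C_t$ are ambiguous, so $m\ge z_{t-1}$. The false report is detected with probability $d_{t-1}$. By (4), the expected new value is at most
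$$\beta(s_t)+(1-d_{t-1})(m+w_{t-1})\le\beta(s_t)+m\le W_t.$$

*Step 3.* This is (3).

*Steps 4 and 5.* If the shield has already fallen back, (1) applies. If $r_t=s_t$, the expected new value is $\mathbb E_\mu[v_t]\le y_t$, where $\mu$ is the adversary's choice.

Suppose $r_t\ne s_t$. With probability $d_t$ the shield falls back, and the expected new value is at most $\beta(s_t)$. Otherwise the adversary chooses some $\mu\in\mathcal P(s_t,a)$, and some $\mu'\in\mathcal P(r_t,a)$ has the same image under $\alpha$. The new value $\max_{C_{t+1}}v_t$ depends only on $\alpha(s_{t+1})$, so its expectation is at most $\mathbb E_{\mu'}[v_t]+w_t\le y_t+w_t$. Applying (4) with $m=y_t-\beta(s_t)$ gives
$$d_t\beta(s_t)+(1-d_t)(y_t+w_t)\le y_t.\qquad∎$$

**Proof of Theorem 2.** Since $W_t\ge\beta(s_t)\ge\mathbf 1_B(s_t)$, Lemma B.1 gives
$$\Pr(s_t\in B)\le\mathbb E[W_0]=\epsilon\beta(s_0)+(1-\epsilon)(p+\sigma)=p.$$
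As $B$ cannot be left, letting $t\to\infty$ proves soundness.

Let $\pi$ be safe. At history $h$, let the agent report truthfully and send $\rho=\pi(\cdot\mid h)$ and $v^a(s')=V_\pi(has')+\sigma$. These functions lie between $\beta+\sigma$ and $1+\sigma$. By (2), the left side of (3) equals $V_\pi(h)+\sigma$. This is at most $p+\sigma$ in round $0$ and equals $v_{t-1}(s_t)$ afterwards. So every message is valid and every check is passed. Unless the shield falls back before round $0$, which has probability $\epsilon$, it plays $\pi$ forever. ∎

### B.2 Counting Inspections

For $x\ge0$, define
$$\ell(x)=\max\{\sigma,x-\Delta\},\qquad f(x)=\int_0^x\!\int_u^\infty\frac{dr}{\ell(r)^2}\,du.$$
The function $f$ is nonnegative, increasing and concave, with $f''=-1/\ell^2$. Since $\ell$ is $1$-Lipschitz, $f'(x)\ge1/\ell(x)$. For the same reason, Taylor's formula gives
$$f(x')\le f(x)+f'(x)(x'-x)-\frac12\Big(\frac{|x'-x|}{\ell(x)+|x'-x|}\Big)^2.\tag{5}$$
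Direct integration, using $(\kappa+\sigma)/\sigma=1/\epsilon$ and $\sigma\ge\epsilon\kappa$, gives
$$f(\Delta+\sigma+\kappa)=\Big(1+\frac\Delta\sigma\Big)+\frac12\Big(1+\frac\Delta\sigma\Big)^2+\ln\frac1\epsilon\le\Lambda.\tag{6}$$

By (1), $\underline\beta(s_t)$ is a submartingale. Hence $X=W-\underline\beta(s_t)$ is a nonnegative supermartingale, and so is $f(X)$. Initially $X\le\Delta+\sigma+\kappa$.

Call a round that reaches step 3 *truthful* if $r_t=s_t$, and *false* otherwise. For a truthful round, let $\Gamma_t$ be the conditional expected decrease of $f(X)$ over steps 4 and 5. By (6),
$$\mathbb E\sum_{t\text{ truthful}}\Gamma_t\le\Lambda.\tag{7}$$
In a false round, step 4 causes the fallback with probability $d_t$. The fallback happens at most once, so $\mathbb E\sum_{t\text{ false}}d_t\le1$. Each $d_t$ is used for at most two checks. Therefore
$$\mathbb E[N_T]\le2+2\,\mathbb E\sum_{t<T,\ t\text{ truthful}}d_t.\tag{8}$$

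**Lemma B.2.** *In a truthful round, $\Gamma_t\ge\nu d_t^2/8$ under the hypothesis of Theorem 3, and $\Gamma_t\ge\eta d_t/18$ under that of Theorem 4.*

*Proof.* If there is no ambiguous successor, then $d_t=0$ and both claims hold. Otherwise write $x=y_t-\underline\beta(s_t)$, $x(s')=v_t(s')-\underline\beta(s')$ and $\ell=\ell(x)$. Let $D$ be the maximum of $|x(s')-x|$ over the ambiguous successors, attained at $s^*$.

Since $\underline\beta$ is constant on cells, $w_t\le2D$. The number $y_t-\beta(s_t)$ is at least $\sigma$ and at least $x-\Delta$, so it is at least $\ell$. Likewise $v_t(s')-\beta(s')\ge\ell(x(s'))\ge\ell-D$ for ambiguous $s'$. Thus
$$z_t\ge\ell-D\qquad\text{and}\qquad d_t\le\frac{2D}{\ell+D},\tag{9}$$
where the second inequality is trivial for $D\ge\ell$.

Let $\mu$ be the adversary's choice. By (1), $\mathbb E_\mu[x(s')]-x\le\mathbb E_\mu[v_t]-y_t\le0$. Averaging (5) gives
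$$\Gamma_t\ge\frac{y_t-\mathbb E_\mu[v_t]}{\ell}+\frac{\mu(s^*)}2\Big(\frac D{\ell+D}\Big)^2.\tag{10}$$
The first claim follows from (9) and $\mu(s^*)\ge\nu$.

For an $\eta$-interior adversary, $\mu(s^*)\ge\eta$. Moving mass $\eta$ between two states that attain $w_t$ shows that $y_t\ge\mathbb E_\mu[v_t]+\eta w_t$. If $D\le\ell/2$, then $d_t\le w_t/z_t\le2w_t/\ell$, so the first term of (10) is at least $\eta d_t/2$. If $D>\ell/2$, the second term is at least $\eta/18\ge\eta d_t/18$. ∎

**Proof of Theorems 3 and 4.** Under the hypothesis of Theorem 3, Lemma B.2 and (7) give $\mathbb E\sum_{\text{truthful}}d_t^2\le8\Lambda/\nu$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E[N_T]\le2+2\sqrt{8T\Lambda/\nu}\le2+6\sqrt{T\Lambda/\nu}.$$
Under the hypothesis of Theorem 4, they give $\mathbb E\sum_{\text{truthful}}d_t\le18\Lambda/\eta$. Let $T\to\infty$ in (8). ∎

These proofs use only that $\beta-\Delta\le\underline\beta\le\beta$, that $\underline\beta$ is constant on cells, and that $\underline\beta(s_t)$ is a submartingale under the actual transitions. This justifies Remark 1.

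## C Proof of the Lower Bound

### C.1 A Walk That the Agent Can Steer

Fix an integer $n\ge4$ and $\lambda\in[1/n,1/4]$, and let $\delta=1/(64\sqrt{\lambda n})$. A *walk* has a position $x$, initially $1/2$, and consists of $n$ *moves* of two rounds each.

- In the first round, a uniform *key* in $\{0,1\}$ is drawn and stored in the state.
- In the second round, the action in $\{0,1\}$ is a *miss* if it differs from the key. The *outcome* $o$ equals $1$ after a miss and is Bernoulli$(\lambda)$ otherwise. The key is then erased.

A move is *live* if $|x-1/2|\le1/8$ at its start. A live move adds $\delta(o-\lambda)$ to $x$, and other moves leave $x$ unchanged. Thus $x$ takes finitely many values, all in $[1/4,3/4]$. The abstraction shows the round number and hides the position, the key and the outcome.

The walk will be part of a larger model. Other rounds may lie between its moves, and the adversary may *interrupt* it between moves. We require that neither the other transitions nor the adversary depend on the keys. In this subsection, all probabilities are conditional on the walk being started.

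Let $K$ be the number of live misses and $I$ the number of inspections during the walk. Let $x_{\rm end}$ be the final position, and let $\chi=\mathbb E[x_{\rm end}]-1/2$ be the *drift*. The difference $x_{\rm end}-1/2$ is the sum of $\delta(1-\lambda)K$ and a martingale term with mean zero and variance at most $\delta^2\lambda n=64^{-2}$. Therefore
$$\chi=\delta(1-\lambda)\mathbb E[K],\qquad\mathbb E|x_{\rm end}-1/2|\le\chi+1/64.\tag{11}$$
For $q\le\sqrt{\lambda/n}$, it follows that
$$\delta qn\le1/64,\qquad q\,\mathbb E[K]\le\frac{64\lambda}{1-\lambda}\,\chi\le32\chi.\tag{12}$$

**Lemma C.1 (Undetected steering).** *Fix a shield, an adversary and an agent. Let $1/n\le q\le\sqrt{\lambda/n}$, and suppose that*
$$\Pr(\text{interrupted})+q\,\mathbb E[I+K]\le2^{-8}.$$
*Then there is a second agent, identical to the first before the walk, whose drift satisfies $\chi'\ge\frac38\delta qn$. Moreover, for every event $F$ determined by the path with its keys deleted, the law $\Pr'$ under the second agent satisfies*
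$$\Pr{}'(F)\le2\sqrt{\Pr(F)+q\,\mathbb E[I+K]}.$$

*Proof.* The second agent runs the first on a simulated history. This is the real history, except that the key of each live move is flipped independently with probability $q$.

Call a live move *spoiled* if, in its second round, the shield inspects or the action differs from the simulated key. The second agent is *exposed* when a flipped move is spoiled. After that it flips no more keys and sends arbitrary messages. For runs of the first agent, define spoiled moves using the real key. Their number $U$ is at most $I+K$.

We compare the law of the simulated run, restricted to runs without exposure, with the law of the first agent's run. Condition on a common past. The simulated key is uniform and independent of the flip, and the shield learns nothing about the flip unless it inspects.

- A spoiled move avoids exposure only if there is no flip, and it then proceeds as for the first agent. It contributes a factor $1-q$.
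- In an unspoiled live move, the flip is independent of the simulated run up to and including the action. The outcome is $1$ with probability $q+(1-q)\lambda$ instead of $\lambda$. It contributes a factor $1-q+qo/\lambda$.

All other steps have identical laws. The density is therefore $L(1-q)^U$, where $L$ is the product of the factors $1-q+qo/\lambda$ over the unspoiled live moves.

Under the first agent, each factor of $L$ has conditional mean $1$ and conditional second moment at most $1+q^2/\lambda\le1+1/n$. Hence $\mathbb E[L]=1$ and $\mathbb E[L^2]\le4$. Put $Z=1-(1-q)^U\mathbf 1_{F^c}$, so that $0\le Z\le\min\{1,\mathbf 1_F+qU\}$. The real and simulated runs agree on $F$. The Cauchy–Schwarz inequality gives
$$\Pr{}'(F\text{ or exposed})=\mathbb E[LZ]\le2\sqrt{\mathbb E[Z]}\le2\sqrt{\Pr(F)+q\,\mathbb E[I+K]}.$$
This proves the second claim. It also shows that $\Pr'(\text{interrupted or exposed})\le1/8$.

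If $\chi'>1/64$, the first claim follows from (12). Otherwise, (11) and Markov's inequality give $\Pr'(|x_{\rm end}-1/2|>1/8)\le1/4$. So with probability at least $5/8$, all $n$ moves are played, all are live, and the agent is never exposed. Each live move entered before exposure is flipped with probability $q$, so the expected number of flips is at least $\frac58qn$. Every flip is a real live miss, except possibly the one that causes exposure. Hence
$$\mathbb E'[K]\ge\tfrac58qn-\tfrac18\ge\tfrac12qn,$$
and (11) gives $\chi'\ge\frac38\delta qn$. ∎

### C.2 The Bound for MDPs

**Lemma C.2.** *Let $\epsilon\le2^{-31}$. There is an MDP satisfying statements 1 and 2 of Theorem 5, and statement 3 with the bound $\Omega(\min\{T,\sqrt{T\ln(1/\epsilon)/\nu}\})$.*

*Proof.* Let $m\ge1$ be the largest integer with $m\le T/16$ and $\epsilon\le2^{-21-10m}$. Set $n=\lfloor T/(4m)\rfloor\ge4$ and $\lambda=\max\{\nu,1/n\}$.

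*The model.* It runs up to $m$ walks in sequence, which takes at most $T$ rounds. After each walk, an independent visible lottery either *selects* that walk or moves on. Moving on after the last walk leads to a safe sink. The lotteries are chosen so that walk $j$ is selected with overall probability $\omega_j=2^{-1-10(j-1)}$. Then $\epsilon\le2^{-30}\omega_j$ for all $j$, and each walk is started with probability at least $1/4$.

After a selection, a hidden bit $G\sim\text{Bernoulli}(x_{\rm end})$ is drawn. Then action $1$ leads to $B$ and action $0$ leads to the safe sink. The run *fails* if $G=1$ and the action is $0$. The reward is $1$ in the first round and $-1$ on failure.

Visible transitions depend only on the visible state and the action, so we have a safety abstraction. Ambiguous successors have probability at least $\lambda\ge\nu$. Let $p=\frac12\sum_j\omega_j$. Since $\beta(s_0)=0$, the margin is at least $1/4$. The policy that never misses and finally plays $G$ has violation probability $p$ and return $1$.

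*The bound.* Fix a sound shield and an agent with return at least $1-\epsilon$. Let $\chi_j\ge0$ be its drift in walk $j$, and let $\phi_j$ be its failure probability given that walk $j$ is selected. Then $\sum_j\omega_j\phi_j\le\epsilon$. Given that walk $j$ is selected, the violation probability is at least $1/2+\chi_j-\phi_j$. Soundness yields $\sum_j\omega_j\chi_j\le\epsilon$. Hence $\chi_j,\phi_j\le2^{-30}$.

Let $q=\sqrt{\lambda/n}$. By (12), $q\,\mathbb E[K]\le2^{-25}$ in every walk. Suppose that $q\,\mathbb E[I]\le2^{-20}$ in walk $j$. Apply Lemma C.1 to the model with its lotteries fixed so as to select walk $j$. This does not change the law of that walk given its start. The second agent has
$$\chi_j'\ge6\cdot2^{-10},\qquad\phi_j'\le2\sqrt{2^{-30}+2^{-25}+2^{-20}}\le3\cdot2^{-10}.$$
Its behavior is unchanged when an earlier walk is selected. In the original model, its violation probability is therefore at least
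$$\frac12\sum_{i<j}\omega_i-\epsilon+\omega_j\Big(\frac12+3\cdot2^{-10}\Big).$$
This exceeds $p$, because $\frac12\sum_{i>j}\omega_i\le2^{-10}\omega_j$ and $\epsilon\le2^{-30}\omega_j$. That contradicts soundness.

So $\mathbb E[I]>2^{-20}/q$ in every walk, conditional on its start. Summing over the walks and using $mn\ge T/8$,
$$\mathbb E[N_T]\ge2^{-22}\,m\sqrt{n/\lambda}\ge2^{-22}\min\Big\{\frac T8,\sqrt{\frac{mT}{8\nu}}\Big\}.$$
Finally, $m=\Omega(\min\{T,\ln(1/\epsilon)\})$. ∎

### C.3 The Bound for RMDPs

**Lemma C.3.** *Let $\epsilon\le2^{-31}$, $T\ge2^{25}$ and $\Delta/(\epsilon\kappa)\ge2^{19}$. There is an RMDP satisfying statements 1 and 2 of Theorem 5, and statement 3 with the bound $\Omega(\min\{T,\sqrt{T/\nu}\,\Delta/(\epsilon\kappa)\})$.*

*Proof.* Set $n=\lfloor T/5\rfloor$ and $\lambda=\max\{\nu,2^{20}/n\}\le1/4$. Then $\delta\le2^{-16}$, and
$$\chi^*:=\delta+8\epsilon\kappa/\Delta\le2^{-15}.$$

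*The model.* In the initial state, action $0$ earns nothing. It leads to $B$ with probability $\Delta/2$ and otherwise to a safe sink. Action $1$ earns reward $1$. It leads to $B$ with probability $2\kappa$ and otherwise starts a walk. Each move is followed by two further rounds.

- In the first, the action is a *declaration* of the last outcome, which is still stored in the hidden state. A visible position $\hat x$, initially $1/2$, is updated from the declarations by the rule that updates $x$ from the outcomes. The first wrong declaration earns reward $-1$, and a hidden bit records it.
- In the second, the walk ends with a probability that the adversary chooses in $[0,1]$. After move $n$ it ends surely.

The walk is over within $T$ rounds. It ends in a visible state that leads to $B$ with probability $\Delta\hat x$ and otherwise to the safe sink.

Again, visible transitions depend only on the visible state and the action, and ambiguous successors have probability at least $\nu$. Let $p=2\kappa+(1-2\kappa)\Delta/2$. Since $\beta(s_0)\le\Delta/2$, the margin is at least $\kappa$. Since $\beta\le\Delta$ outside $B$, the gap is at most $\Delta$.

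Consider the policy that starts with action $1$, never misses, and declares correctly. It has return $1$. Under it, $x$ is a martingale and $\hat x_{\rm end}=x_{\rm end}$. By optional stopping, its violation probability is $p$ under every adversary.

*The bound.* Let $\theta$ interrupt the walk immediately after the first wrong declaration, and not otherwise. This adversary ignores the keys. Under it, $\hat x_{\rm end}\ge x_{\rm end}-\delta$ for every shield and agent.

Fix a sound shield and an agent with return at least $1-\epsilon$ under $\theta$. The first action is $1$ with some probability $g\ge1-\epsilon$. The walk starts with probability $g(1-2\kappa)\ge1/4$. A wrong declaration has probability at most $\epsilon$, so the walk, given its start, is interrupted with probability at most $4\epsilon$.

Take any agent with the same $g$ and with drift $\chi$. Its violation probability under $\theta$ is at least
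$$p-(1-g)(p-\Delta/2)+g(1-2\kappa)\Delta(\chi-\delta).$$
Since $p-\Delta/2\le2\kappa$, soundness forces $\chi\le\chi^*$.

Let $q=3\chi^*/(\delta n)$. Then $1/n\le q\le\sqrt{\lambda/n}$, because $\delta\le\chi^*\le1/192$. If the hypothesis of Lemma C.1 held, the second agent would have the same $g$ and drift at least $\frac98\chi^*$, which is impossible. So the hypothesis fails, and (12) gives
$$q\,\mathbb E[I]>2^{-8}-4\epsilon-32\chi^*\ge2^{-9}.$$
It follows that
$$\mathbb E[N_T]\ge\frac{2^{-11}}q\ge2^{-14}\min\Big\{n,\ \frac{\delta n\Delta}{8\epsilon\kappa}\Big\}.$$
Substituting $\delta n=\min\{\sqrt{n/\nu}/64,\ 2^{-16}n\}$ proves the claim. ∎

**Proof of Theorem 5.** Let $\epsilon_0=2^{-31}$. Then $\sqrt\Lambda=O\big(\sqrt{\ln(1/\epsilon)}+\Delta/(\epsilon\kappa)\big)$. If $T<2^{25}$ or $\Delta/(\epsilon\kappa)<2^{19}$, the bound of Lemma C.2 already has the required order. This includes the case $\Delta=0$. Otherwise, use whichever of Lemmas C.2 and C.3 gives the larger bound. ∎
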